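# The Exact Cost of Stepwise Estimation in a Weak-factor Model for Network-linked Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Factor models for network-linked data are often fitted in two steps: the network is reduced to an embedding, which is then combined with the node variables. We determine how far this strategy can be improved in a model with one shared binary factor, random sign loadings and Gaussian errors. The number of variables is proportional to the number of nodes, the average degree diverges, and the two signal-to-noise ratios are fixed and known. We allow any fixed number of alternations between the two data sets and arbitrary computation within each step. Each step may pass on any summary whose length is a vanishing fraction of the entropy of the network. We find the exact limit of the optimal error for the shared factor, and show that any diverging number of bits per node attains it. Whenever joint estimation beats the trivial estimator, it is strictly more accurate than every such procedure. On an open set of parameters, it beats the trivial estimator and no such procedure does.

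## 1. Introduction

When observations are linked by a network, the links and the recorded variables may reflect the same latent traits. Li et al. (2024) describe such data by a generalized factor model with shared and individual factors; see also Zhang et al. (2022) and James et al. (2024). They embed the network first and use the variables second, so that one part of the model can be refitted without the other. For strong factors they establish asymptotic normality. They also remark that joint estimation might recover the shared factors more accurately, without quantifying the difference.

A loss of accuracy could be due to the particular embedding, in which case a better or larger embedding, or a few rounds of refitting, would remove it. It could also be due to the separation of the two data sets itself. Deciding between these explanations requires a lower bound over all possible summaries.

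The joint benchmark is well understood. For a two-group network with covariates having Gaussian loadings, Deshpande et al. (2018) and Lu & Sen (2023) identify the recovery threshold, and Ma & Nandy (2023) obtain the exact error. Deshpande et al. (2017) treat the network alone. These results place no restriction on access to the data. Celentano et al. (2020) give exact lower bounds for a fixed number of iterations, but for methods built from matrix-vector products and coordinatewise maps. Communication constraints have been studied since Ahlswede & Csiszár (1986), with rate bounds for high-dimensional estimation in, for example, Braverman et al. (2016).

We work in a one-factor submodel with fixed signal-to-noise ratios and diverging degree, and make three contributions. First, we find the exact optimal error of procedures with any fixed number of steps, when summaries are of smaller order than the entropy of the network. The answer follows the recursion for extrinsic information used in turbo decoding (Berrou et al., 1993; ten Brink, 2001). That recursion is classical, and our result is that no exchange of summaries improves on it. Second, we show that the error is the same for every budget that is of larger order than the number of nodes and of smaller order than the network entropy. For a dense network on $n$ nodes, the lower bound thus covers $o(n^2)$ bits. Third, we prove the entropy inequality responsible for this: a short summary can retain the posterior marginals of the nodes, but only a negligible part of the posterior dependence between them. All proofs are in the Appendix.

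## 2. The Model and Stepwise Procedures

### 2.1. Model Setup

Let $z\in\{\pm1\}^n$ and $w\in\{\pm1\}^p$ be independent and uniformly distributed. Given $(z,w)$, we observe independently
$$
Y=(\beta/p)^{1/2}zw^T+\mathcal E,\qquad A_{ij}=A_{ji}\overset{ind.}{\sim}\mathrm{Bernoulli}\{\rho(1+\theta z_iz_j)\}\quad(i<j),\tag{1}
$$
where $\mathcal E$ has independent standard normal entries. The parameters $\beta,\rho,\theta$ are known, and we assume the following as $n\to\infty$.

I. The ratio $p/n$ tends to $c\in(0,\infty)$, and $\beta>0$ is fixed.

II. The density satisfies $\rho\le1/2$, and $d=n\rho\to\infty$.

III. We have $\theta>0$, and $s=d\theta^2/(1-\rho)$ is fixed.

Model (1) is the generalized factor model of Li et al. (2024) with
$$k_1=k_3=0,\quad k_2=1,\quad \alpha_i=\rho/2,\quad Z_2=(\rho\theta)^{1/2}z,\quad \Lambda=\{\beta/(p\rho\theta)\}^{1/2}w,\quad \Psi=I.$$
Centring $Z_2$ changes only the intercepts. Assumption II allows both dense networks and arbitrarily slow growth of the degree. Assumptions I and III make the factor weak. They place us outside the strong-factor regime of Li et al. (2024), so our results do not contradict their limit theorems.

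Since the sign of $z$ is not identifiable, the risk of an estimator is
$$
n^{-1}E\min\{\|\hat z-z\|^2,\|\hat z+z\|^2\}.
$$
The trivial estimator $\hat z=0$ has risk one. A lower bound on this average risk is also a minimax lower bound for fixed factors and loadings, over any class containing (1).

### 2.2. Stepwise Procedures

Put $X_j=A$ for odd $j$ and $X_j=Y$ for even $j$.

**Definition 1.** A $t$-step procedure with budget $B_n$ computes summaries $M_j=f_j(X_j,M_1,\ldots,M_{j-1})$ for $j<t$, each taking at most $2^{B_n}$ values, and returns $\hat z=f_t(X_t,M_1,\ldots,M_{t-1})$. The maps $f_j$ are arbitrary and may be randomized. We write $R_{n,t}(B_n)$ for the infimum of the risk over these procedures.

The entropy of $A$ is of order $n\ell_n$, where
$$\ell_n=d\log(n/d).$$
Assumption II gives $\ell_n/\log n\to\infty$ and $\ell_n\le n$. A budget of $o(n\ell_n)$ therefore accommodates any embedding of dimension $o(\ell_n/\log n)$ stored with $O(\log n)$ bits per entry. This includes every embedding of fixed dimension, spectral or otherwise.

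## 3. Theoretical Analysis

### 3.1. Optimal Risk of Stepwise Procedures

A *Gaussian observation* of a vector $x$ with strength $\gamma$ is $G(\gamma)=\gamma x+\mathsf B(\gamma)$, where $\mathsf B$ is an independent standard Brownian motion. For one uniform sign observed in this way, let $h(\gamma)$ be the conditional entropy and $1-F(\gamma)$ the minimum mean squared error. Thus
$$F(\gamma)=E\tanh^2(\gamma+\gamma^{1/2}\zeta),\qquad\zeta\sim\mathcal N(0,1).$$

For $X\in\{A,Y,(A,Y)\}$ and $\gamma,b\ge0$, let $(q,\nu)$ be the largest solution of
$$
q=F(\gamma+sq+\beta\nu),\qquad \nu=F(b+\beta q/c),\tag{2}
$$
where $\beta$ is replaced by zero if $X=A$, and $s$ by zero if $X=Y$. Define $\Phi_X(\gamma,b)=sq+\beta\nu$ with the same convention, and set
$$
\gamma_0=0,\qquad\gamma_j=\Phi_{X_j}(\gamma_{j-1},0),\qquad q_j=F(\gamma_{j-1}+\gamma_j).\tag{3}
$$

**Theorem 1.** *Under Assumptions I–III, fix $t\ge1$.*

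*(1) If $B_n=o(n\ell_n)$, then $\liminf R_{n,t}(B_n)\ge1-q_t$.*

*(2) If $B_n/n\to\infty$, then $\limsup R_{n,t}(B_n)\le1-q_t$.*

In the procedure for part (2), each step approximates the posterior log-odds of every node, subtracts the log-odds it received, and passes on the rounded difference. It uses exact conditional expectations, and we make no claim about its running time.

### 3.2. Comparison with Joint Estimation

Let $q_*$ be the largest solution of $q=F\{sq+\beta F(\beta q/c)\}$. The next statement is the analogue for sign loadings of the formula of Ma & Nandy (2023), and serves only as a benchmark.

**Proposition 1.** *Under Assumptions I–III, the smallest risk among all functions of $(A,Y)$ tends to $1-q_*$. Moreover, $q_*>0$ if and only if $s+\beta^2/c>1$.*

**Corollary 1.** *For $s,\beta,c>0$, the following hold.*

*(1) If $s+\beta^2/c>1$, then $q_t<q_*$ for every $t$.*

*(2) If $\max(s,\beta^2/c)>1$, then $q_t\to q_*$ as $t\to\infty$.*

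*(3) If $\max(s,\beta^2/c)\le1$, then $q_t=0$ for every $t$.*

The threshold for joint estimation depends on the sum of $s$ and $\beta^2/c$. For a fixed number $t\ge2$ of steps, it depends on their maximum. For example, when $s=\beta=c=1$ the optimal joint risk is about $0.5$, while the optimal stepwise risk with budget $o(n\ell_n)$ tends to one.

**Remark 1.** The order of the budget in Theorem 1(1) is sharp. A sufficiently large constant multiple of $n\ell_n$ bits describes $A$ exactly with probability tending to one, and two steps then attain $1-q_*$.

### 3.3. Information Retained by a Summary

The lower bound rests on the following inequality. Here $H$ and $I$ denote entropy and mutual information in nats. Put $\sigma=z$ if $X=A$, and $\sigma=(z,w)$ otherwise. Let $D(\gamma,b)$ consist of $X$, a Gaussian observation of $z$ with strength $\gamma$ and, unless $X=A$, one of $w$ with strength $b$.

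**Theorem 2.** *Under Assumptions I–III, let $X$ be $A$ or $Y$, and let $D=D(\gamma,b)$ with $\gamma,b>0$ fixed. Suppose that a discrete variable $W$ satisfies $H(W)=o(n\ell_n)$ and $I(\sigma;W\mid D)=o(n)$. Then*
$$
H(z\mid W)\ge nh\{\gamma+\Phi_X(\gamma,b)\}-o(n)=\sum_{i=1}^nH(z_i\mid D)-o(n).
$$

The condition on mutual information holds for every function of $D$. The extra generality is needed because, after the first step, summaries depend on both data sets.

## 4. Discussion

In model (1), the loss from stepwise estimation cannot be repaired by enlarging the embedding, unless its length becomes comparable to the entropy of the network. Further alternations do help when at least one data set is informative by itself, and (3) gives the exact value of each one.

The proofs use the concavity of $F$, which excludes discontinuous phase transitions. Models with several factors or asymmetric priors may have such transitions and would need further arguments. We have also not treated bounded degrees or a number of steps that grows with $n$.

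## Appendix

### A.1. Preliminaries

Constants $K$ may change from line to line. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. Let $N\asymp n$ be the length of $\sigma$. For random vectors in $\mathbb R^n$, write $x\approx y$ if $n^{-1}\sum_iE\min(1,|x_i-y_i|)\to0$.

Let $\mathrm{mmse}(x\mid D)=E\|x-E(x\mid D)\|^2$. For a Gaussian observation of a bounded vector $x$,
$$
\begin{aligned}
\frac{d}{d\gamma}I\{x;G(\gamma)\mid D\}&=\tfrac12\mathrm{mmse}\{x\mid D,G(\gamma)\},\\
\frac{d}{d\gamma}\mathrm{mmse}\{x\mid D,G(\gamma)\}&=-E\|\mathrm{Cov}\{x\mid D,G(\gamma)\}\|^2
\end{aligned}\tag{A1}
$$
(Guo et al., 2005; Payaró & Palomar, 2009). In particular, the information is concave in $\gamma$, and $h'=-(1-F)/2$. Recall that if concave functions converge to a differentiable limit, their derivatives converge locally uniformly in the interior.

If $W$ and $W'$ are independent given $(\sigma,D)$, then
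$$
0\le I(\sigma;W\mid D)-I(\sigma;W\mid D,W')=I(W;W'\mid D)\le I(\sigma;W'\mid D).\tag{A2}
$$

We use two facts from Deshpande et al. (2017, §3.2 and Theorem 1.4, in the numbering of the arXiv version). First, $F$ is increasing and strictly concave, with $F(0)=0$, $F'(0)=1$ and $F(\infty)=1$. Second, under Assumptions II and III,
$$
n^{-2}E\|E(zz^T\mid A)\|^2\to q_1^2.\tag{A3}
$$

Eliminating $\nu$ turns (2) into $q=f(q)$, with $f$ strictly increasing and strictly concave. For $\gamma>0$ the fixed point is unique and $f'(q)<1$. It is therefore smooth in $\gamma,b>0$.

The largest fixed point is continuous in $(\gamma,b,\beta)$, including at $\gamma=b=0$. Indeed, limits of fixed points are fixed points, and the inequality $f(x)>x$, valid for $0<x<q$, survives small perturbations. Finally, $\Phi_X$ is strictly increasing in $\gamma$.

Each entry $y_e$ of $X$ concerns a pair $e=\{u,v\}$ of coordinates of $\sigma$. Its conditional law has the form
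$$\{1+\tau_e(y)\sigma_u\sigma_v\}P_{0,e}(dy).$$
For the network, $P_{0,e}$ is Bernoulli$(\rho)$ and $\tau_e(y)=\theta(y-\rho)/(1-\rho)$. For the variables, with $\kappa=(\beta/p)^{1/2}$, $P_{0,e}$ is the equal mixture of $\mathcal N(\pm\kappa,1)$ and $\tau_e(y)=\tanh(\kappa y)$. Write $E_0$ for expectation under $P_0=\prod_eP_{0,e}$. In both cases
$$
|\tau_e|\le1,\qquad E_0\tau_e=0,\qquad a_e:=E_0\tau_e^2=O(1/n),\qquad E_0|\tau_e|^3=o(1/n).\tag{A4}
$$
Here $a_e=s/n$ for the network and $a_e\sim\beta/p$ for the variables. For unobserved pairs set $\tau_e=0$.

### A.2. Posterior Marginals

The first lemma is proved by the cavity method (Talagrand, 2011), with a small perturbation to decorrelate the posterior as in Montanari (2008). We need a version that treats several strengths together.

**Lemma 1.** *Let $X\in\{A,Y,(A,Y)\}$ and fix $\gamma,b>0$. Let $m$ and $C$ be the posterior mean and covariance of $\sigma$ given $D(\gamma,b)$, and let $m_z,m_w$ be the blocks of $m$.*

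*(1) We have $E\|C\|^2=o(n^2)$. In probability, the empirical laws of $(z_i,m_{z,i})$ and $(w_i,m_{w,i})$ converge weakly to the law of a uniform sign and its posterior mean, at strengths $\gamma+\Phi_X(\gamma,b)$ and $b+\beta q/c$ respectively.*

*(2) Let $m^{(j)}$ correspond to fixed strengths $0<g_1<\cdots<g_k$ along one path $G$. The empirical law of*
$$\big(z_i,\ \{G_i(g_j)\}_j,\ \{\operatorname{artanh}m^{(j)}_{z,i}-G_i(g_j)\}_j\big)$$
*converges weakly in probability to the law of $(z_1,\{G_1(g_j)\}_j,\{G_1'(\Phi_X(g_j,b))\}_j)$. Here $G'$ is a second Gaussian observation path, independent of $G$ given $z$.*

*Proof.* For a coordinate $v$, delete all data involving $v$. Let $\langle\cdot\rangle'$, $m'$ and $C'$ be the resulting posterior expectation, mean and covariance of $\sigma_{-v}$. We first add a Gaussian observation of all of $\sigma$ with strength $\xi_n\le n^{-1/2}$. By integrating the second identity in (A1), we can choose $\xi_n$ so that $E\|C\|^2$ and $E\|C'\|^2$ are $O(n^{3/2})$ at all $k$ strengths. By symmetry, only two choices of $v$ need be considered.

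*Step 1: the marginal of one coordinate.* Given the remaining data and $\sigma_v=\pm1$, the entries involving $v$ have $P_0$-density
$$L_\pm=\Big\langle\prod_u(1\pm\tau_{uv}\sigma_u)\Big\rangle'.$$
Put $\tilde L_\pm=\prod_u(1\pm\tau_{uv}m'_u)$ and
$$J(x,x')=\prod_u(1+a_{uv}x_ux'_u)=\exp\Big(\sum_ua_{uv}x_ux_u'\Big)+O(1/n).$$
With $\sigma^1,\sigma^2$ independent posterior draws,
$$
E_0(L_\pm-\tilde L_\pm)^2=\langle J(\sigma^1,\sigma^2)-2J(\sigma^1,m')+J(m',m')\rangle'.
$$
The three exponents have the same posterior mean $\Gamma'=\sum_ua_{uv}m_u'^2$, and variance at most $K\|C'\|/n$. The display is therefore $o_p(1)$.

By (A4), under $P_0$,
$$\log\tilde L_\pm=\pm\sum_u\tau_{uv}m_u'-\tfrac12\sum_u\tau_{uv}^2m_u'^2+o_p(1),$$
and this is tight. Since $E_0L_\pm^2\le K$, convergence in probability transfers to the true law. Writing $G_v$ for the Gaussian observation of $\sigma_v$, we obtain
$$
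\operatorname{artanh}m_v=G_v+\sum_u\tau_{uv}m_u'+o_p(1).\tag{A5}
$$

Condition on $\sigma$ and on the remaining data at all strengths. The $\tau_{uv}$ are then independent. By (A4) and Lyapunov's theorem, the sums in (A5) at the $k$ strengths are asymptotically jointly normal. Their means are $\sigma_v\sum_ua_{uv}\sigma_um_u'^{(j)}$ and their covariances are $\sum_ua_{uv}m_u'^{(j)}m_u'^{(l)}$. For $l\ge j$, the covariance bound at strengths $g_l$ and $g_j$ gives
$$
\sum_ua_{uv}m_u'^{(j)}m_u'^{(l)}=\sum_ua_{uv}m_u'^{(j)}\sigma_u+o_p(1)=\Gamma'_j+o_p(1).\tag{A6}
$$
These are the moments of a Gaussian observation path at strengths $\Gamma_j'$.

*Step 2: the other marginals barely move.* The full posterior of $\sigma_{-v}$ has density $\lambda/\langle\lambda\rangle'$ with respect to the deleted one, where
$$\lambda=\sum_{\pm}P(\sigma_v=\pm1\mid G_v)\prod_u(1\pm\tau_{uv}\sigma_u).$$
By the Cauchy–Schwarz inequality, $\|m_{-v}-m'\|\le\|C'\|^{1/2}(\langle\lambda^2\rangle')^{1/2}/\langle\lambda\rangle'$. The deleted entries have conditional density $\langle\lambda\rangle'$, and $E_0\langle\lambda^2\rangle'\le K$. Hence $E\|m_{-v}-m'\|=o(n^{1/2})$.

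*Step 3: empirical laws.* First take one strength. Put $\hat q=\|m_z\|^2/n$, $\hat\nu=\|m_w\|^2/p$ and $\Gamma=s\hat q+\beta\hat\nu$. Let $\varphi_i$ be a bounded Lipschitz function of $(z_i,G_i,m_{z,i})$. Let $\bar\varphi(\Gamma)$ be its expectation when the sum in (A5) is replaced by an independent Gaussian observation of strength $\Gamma$.

For $Z=n^{-1}\sum_i\varphi_i-\bar\varphi(\Gamma)$, exchangeability gives $EZ^2=E[\{\varphi_v-\bar\varphi(\Gamma)\}Z]$. By Step 2, $Z$ and $\Gamma$ are within $o_p(1)$ of functions of $\sigma_{-v}$ and the remaining data. Step 1 then yields $EZ^2\to0$. The same argument applies to the coordinates of $w$.

Taking $\varphi$ to be the squared posterior mean shows that $(\hat q,\hat\nu)$ solves (2) up to $o_p(1)$. By uniqueness it converges to $(q,\nu)$. Repeating the argument with all $k$ strengths, and using (A6), proves part (2) for the perturbed data.

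*Step 4: removing the perturbation.* For any small $\eta>0$ and large $n$, the unperturbed mmse at $(\gamma,b)$ lies between the perturbed ones at $(\gamma,b)$ and $(\gamma-\eta,b-\eta)$. By continuity of $(q,\nu)$, the perturbed and unperturbed posterior means differ by $o(n)$ in expected squared norm. The empirical laws thus have the same limits. The law of total covariance gives $E\|C\|^2=o(n^2)$. ∎

Below, $\bar o(n)$ denotes a quantity $x_{n,\varepsilon}$ with $\lim_{\varepsilon\downarrow0}\limsup_n|x_{n,\varepsilon}|/n=0$.

**Lemma 2.** *In the setting of Lemma 1, let $D=D(\gamma,b)$ and suppose that $I(\sigma;W\mid D)=o(n)$. For each $\varepsilon>0$ there is a new Gaussian observation $S$ of $\sigma$, with strength in $[\varepsilon,2\varepsilon]$, such that the posterior mean and covariance given $D^+=(D,W,S)$ satisfy*
$$E\|C^+\|^2\le N/\varepsilon,\qquad E\|m^+-m\|^2=\bar o(n).$$
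*Every estimator based on $(D,W)$ has risk at least $1-q-o(1)$.*

*Proof.* Integrating the second identity in (A1) over $[\varepsilon,2\varepsilon]$ gives a strength satisfying the first bound. By (A1) and (A2),
$$
\begin{aligned}
\mathrm{mmse}(\sigma\mid D^+)&\ge(2/\varepsilon)I\{\sigma;S(3\varepsilon)\mid D,W,S(2\varepsilon)\}\\
&\ge(2/\varepsilon)\big[I\{\sigma;S(3\varepsilon)\mid D,S(2\varepsilon)\}-I(\sigma;W\mid D)\big]\\
&\ge\mathrm{mmse}\{\sigma\mid D,S(3\varepsilon)\}-o(n).
\end{aligned}
$$
By Lemma 1 and continuity, the last line is $\mathrm{mmse}(\sigma\mid D)-\bar o(n)$. This proves the second bound.

Finally, $E(|\hat z^Tz|\mid D^+)\le\|\hat z\|(\|m_z^+\|^2+\|C^+\|)^{1/2}$. Minimizing over $\|\hat z\|$ shows that the conditional risk is at least $1-(\|m_z^+\|^2+\|C^+\|)/n$. Let $n\to\infty$ and then $\varepsilon\downarrow0$. ∎

### A.3. Proof of Theorem 2

The idea is to draw many samples from the posterior. Together they carry more information about $X$ than a short summary can contain.

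*Step 1: posterior samples.* Take $D^+$ from Lemma 2. Round $m^+$ to a grid of spacing $1/n$ in $[-1,1]$, call the result $\tilde m$, and put $W'=(W,\tilde m)$. Then $H(W')=o(n\ell_n)$, so we can choose integers $r$ with
$$r=o(\ell_n),\qquad H(W')+n=o(rn).$$
Let $\Sigma=(\sigma^1,\ldots,\sigma^r)$ be independent draws from the posterior given $D^+$. Since $W'$ is a function of $D^+$,
$$
rH(\sigma\mid W')\ge H(\Sigma\mid W')\ge rH(\sigma\mid D^+)+I(\Sigma,W';X)-H(W').\tag{A7}
$$

Put $\bar\tau_e=\tau_e1(|\tau_e|\le1/8)$ and $x^k=\sigma^k-\tilde m$. Define a product law $Q$ for $X$, depending on $(\Sigma,W')$, by
$$
\frac{dQ_e}{dP_{0,e}}(y)=Z_e^{-1}\prod_{k=1}^r\{1+\bar\tau_e(y)x^k_ux^k_v\},
$$
where $Z_e$ is the normalizing constant. Nonnegativity of relative entropy gives
$$I(\Sigma,W';X)\ge E\log\frac{dQ}{dP_0}(X)-\mathrm{KL}(P_X\|P_0).$$
By convexity and the chi-squared bound, the last divergence is at most $\sum_ea_e\le Kn$.

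For large $n$ and all real $\lambda$,
$$E_0\exp(\lambda\bar\tau_e)\le\exp(K\lambda^2/\ell_n).\tag{A8}$$
For the variables, this follows from symmetry, $|\bar\tau_e(y)|\le\kappa|y|$ and $\ell_n\le n$. For the network, $\bar\tau_e=\tau_e$ eventually, and we use the inequality of Kearns & Saul (1998):
$$
\log E_0e^{\lambda(y-\rho)}\le\frac{(1-2\rho)\lambda^2}{4\log\{(1-\rho)/\rho\}}\le\frac{\lambda^2}{4\log(1/\rho)}\qquad(\rho\le1/2),
$$
where the middle term is defined by continuity at $\rho=1/2$.

Let $\tilde C_e=E(x_u^1x_v^1\mid D^+)=C^+_e+O(n^{-2})$. By (A8),
$$E(Z_e\mid D^+)=E_0(1+\bar\tau_e\tilde C_e)^r\le\exp(Kr^2\tilde C_e^2/\ell_n).$$
Jensen's inequality and Lemma 2 now give $\sum_eE\log Z_e\le Kr^2n/(\varepsilon\ell_n)=o(rn)$. Also $H(\sigma\mid D^+)\ge H(\sigma\mid D)-N\varepsilon-o(n)$. Dividing (A7) by $r$, we obtain
$$
H(\sigma\mid W')\ge H(\sigma\mid D)+\mathcal L(\tilde m)-\bar o(n),\tag{A9}
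$$
where
$$\mathcal L(\mu)=\sum_eE\log\{1+\bar\tau_e(\sigma_u-\mu_u)(\sigma_v-\mu_v)\}.$$

*Step 2: replacing $\tilde m$ by $m$.* For $\mu\in[-1,1]^N$ and $x=\sigma-\mu$, (A4) gives
$$
\mathcal L(\mu)=E\sum_e\tau_ex_ux_v-\tfrac12E\sum_e\tau_e^2x_u^2x_v^2+o(n).\tag{A10}
$$
Put $\Delta=\tilde m-m$, so that $E\|\Delta\|^2=\bar o(n)$. Since $E(\sum_v\tau_{uv}^2)^2\le K$, the second term changes by at most $KE\sum_u|\Delta_u|\sum_v\tau_{uv}^2=\bar o(n)$.

For the first term, fix $\eta\in(0,1]$. Let $\Xi(\eta)$ be the maximum of $\sum_{u,v}\tau_{uv}x_ux_v'$ over $x,x'\in[-1,1]^N$ such that $x$ has at most $\eta N$ nonzero entries. The maximum is attained in a fixed set of at most $6^N$ pairs $(x,x')$, each involving at most $\eta N^2$ entries of $X$. For fixed $\lambda$, (A4) gives
$$\log E(e^{\lambda\tau_e}\mid\sigma)\le K(|\lambda|+\lambda^2)/n+o(1/n).$$
Summing over the pairs shows that $E\exp\{\eta^{-1/2}\Xi(\eta)\}\le e^{Kn}$ for large $n$. Hence $E\,\Xi(\eta)^2\le K\eta n^2$.

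If $\|\Delta\|^2\le\eta^3N$, at most $\eta N$ entries of $\Delta$ exceed $\eta$ in absolute value. The first sum in (A10) then changes by at most $K\{\eta\Xi(1)+\Xi(\eta)\}$. On the complementary event, which has probability at most $E\|\Delta\|^2/(\eta^3N)$, it changes by at most $K\Xi(1)$. The expected change is therefore at most $K\eta^{1/2}n+\bar o(n)$. As $\eta$ is arbitrary, $\mathcal L(\tilde m)=\mathcal L(m)+\bar o(n)$.

*Step 3: evaluating $\mathcal L(m)$.* Put $V_u=1-m_u^2$. For $x=\sigma-m$,
$$E(x_ux_v\mid D)=C_e,\qquad E(x_u^2x_v^2\mid D)=V_uV_v+4m_um_vC_e.$$
Let primes now refer to deleting the single entry $y_e$, and put $\chi=m_u'm_v'+C_e'$. Bayes' formula gives $m_u=m_u'+O(|\tau_e|)$ and
$$
C_e=\frac{(1+\tau_e^2)C_e'+\tau_e(1+\chi^2-m_u'^2-m_v'^2)}{(1+\tau_e\chi)^2}
=C_e'+\tau_eV_u'V_v'+O(|\tau_eC_e'|+\tau_e^2).
$$
These expansions hold trivially when $|\tau_e|>1/2$. Given the remaining data, $\tau_e$ has mean $a_e\chi$ and second moment $a_e+o(1/n)$. Lemma 1 implies $\sum_eE|C_e'|=o(n^2)$. Substitution in (A10) yields
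$$
\mathcal L(m)=\tfrac12\sum_ea_eE(V_uV_v)+o(n)=n\Omega+o(n),\qquad
\Omega=\frac s4(1-q)^2+\frac\beta2(1-q)(1-\nu).
$$

*Step 4: evaluating the entropy.* Omitting the terms that concern $w$ when $X=A$, define
$$\mathcal H(\gamma,b)=h(\gamma+sq+\beta\nu)+c\,h(b+\beta q/c)-\Omega.$$
By (2), the right side is stationary in $q$ and $\nu$. Its derivative along $(\gamma+x,b+x)$ is therefore $-\{1-q+c(1-\nu)\}/2$, and it vanishes as $x\to\infty$. By (A1), Lemma 1 and Fatou's lemma,
$$
H(\sigma\mid D)=\tfrac12\int_0^\infty\mathrm{mmse}\{\sigma\mid D(\gamma+x,b+x)\}\,dx\ge n\mathcal H(\gamma,b)-o(n).
$$
The term $\Omega$ now cancels in (A9), leaving
$$H(\sigma\mid W')\ge nh\{\gamma+\Phi_X(\gamma,b)\}+p\,h(b+\beta q/c)-\bar o(n).$$

Each coordinate of $E(w\mid W')$ is within $2/n$ of that of $m_w^+$. Lemmas 1 and 2 thus give $\sum_iH(w_i\mid W')=p\,h(b+\beta q/c)+\bar o(n)$. Since
$$H(z\mid W)\ge H(\sigma\mid W')-\sum_iH(w_i\mid W'),$$
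letting $\varepsilon\downarrow0$ proves the inequality. The equality in the theorem follows from Lemma 1. ∎

### A.4. A Reference Exchange

We construct, alongside the data, an exchange in which each side receives exact Gaussian observations. The construction uses $z$ and is only a device for the proofs.

Fix $t$ and $\delta>0$. Let $S^A$ and $S^Y$ be Gaussian observations of $z$ and $w$ respectively, both of strength $\delta$. Write $S_j=S^{X_j}$. Put $\gamma_{-1}^\delta=\gamma_0^\delta=0$ and
$$
\gamma_j^\delta=\begin{cases}\delta+\Phi_A(\delta+\gamma^\delta_{j-1},0),&j\text{ odd},\\ \Phi_Y(\gamma^\delta_{j-1},\delta),&j\text{ even}.\end{cases}
$$
By monotonicity, $\Delta_j=\gamma_j^\delta-\gamma_{j-2}^\delta>0$. By continuity, $\gamma_j^\delta\to\gamma_j$ as $\delta\downarrow0$.

Given vectors $U_1,\ldots,U_t$, define
$$
\begin{gathered}
D_j=(X_j,S_j,U_{j-1},U_{j-3},\ldots),\qquad G^{(j)}=U_{j-1}+U_{j-3}+\cdots,\\
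m^{(j)}=E(z\mid D_j),\qquad e^{(j)}=\operatorname{artanh}m^{(j)}-G^{(j)},
\end{gathered}
$$
with $G^{(1)}=e^{(0)}=e^{(-1)}=0$. Let $[\,\cdot\,]_L$ round each coordinate to the nearest point of the grid of spacing $1/L$ in $[-L,L]$.

**Lemma 3.** *On an extension of the probability space, there are vectors $U_1,\ldots,U_t$ and integers $L_n\to\infty$, $L_n\le n$, such that the following hold with $T_j=[U_j]_{L_n}$.*

*(a) The $U_i$ appearing in $D_j$ are Gaussian observations of $z$ with strengths $\Delta_i$. Given $z$, they are independent of each other, and independent of $(A,S^A)$ for odd $j$ and of $(w,Y,S^Y)$ for even $j$.*

*(b) Given $(z,T_{<j})$, the collections $(A,S^A,\{U_i:i<j,\ i\text{ even}\})$ and $(w,Y,S^Y,\{U_i:i<j,\ i\text{ odd}\})$ are independent.*

*(c) Given $z$, the $T_j$ are independent rounded Gaussian observations with strengths $\Delta_j$.*

*(d) We have $H(T_{\le j}\mid D_j)=o(n)$ and $G^{(j+1)}\approx e^{(j)}$.*

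*Proof.* First fix $L$. We construct the vectors in order, maintaining (a)–(c) and invariance under permutations of the nodes. We also maintain that $T_j$ differs from
$$T_j^\circ=[e^{(j)}-e^{(j-2)}]_L$$
in $o(n)$ coordinates in expectation.

At stage $j$, partition the nodes into classes according to their values of $(z,T_{<j})$. Apart from $o_p(n)$ coordinates, $(T_{<j},T_j^\circ)$ consists of the rounded $U_i$ in $D_j$ and the rounded increments of $e^{(j)},e^{(j-2)},\ldots$. By (a) and Lemma 1(2), the empirical law of $T_j^\circ$ within each class converges in probability to that of a rounded $\mathcal N(\Delta_jz_i,\Delta_j)$ variable.

For each class, draw fresh multinomial counts from this limiting law. Change the fewest entries of $T_j^\circ$ needed to match these counts, choosing uniformly among the possibilities. This changes $o_p(n)$ entries; call the result $T_j$. Given $(z,T_{<j})$, it is exchangeable within classes and has independent multinomial counts. Its coordinates are therefore independent with the required laws, which gives (c).

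Now draw $U_j$ from the conditional law of a Gaussian observation given $z$ and its rounded value $T_j$. By (b), given $(z,T_{<j})$ this construction is independent of the collection that does not contain $X_j$. Moreover, the conditional law of $U_j$ given $(z,T_{<j})$ depends only on $z$. This proves (a) at the next stage. Given $(z,T_{\le j})$, the two old collections and $U_j$ are mutually independent, which proves (b).

Finally, let $L_n\to\infty$ so slowly that the expected fraction of changed entries is $o(1/\log L_n)$. For each $i\le j$, either $T_i$ or $T_i^\circ$ is a function of $D_j$. Fano's inequality, applied coordinatewise, gives the first part of (d). Summing $U_i\approx e^{(i)}-e^{(i-2)}$ gives the second. ∎

### A.5. Proof of Theorem 1(1)

By conditioning on its random seed, we may take the procedure to be deterministic. Construct the reference exchange on the same data. We prove by induction on $j<t$ that
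$$
I(z;M_{\le j}\mid T_{\le j})=o(n).\tag{A11}
$$
There is nothing to prove for $j=0$. Suppose that (A11) holds for $j-1$, and let $\sigma$ be the vector associated with $X_j$.

Any event $\{M_{<i}=\mu\}$ is the intersection of an event about $A$ and an event about $Y$. This is the usual rectangle property of communication protocols. The independence in Lemma 3(b) therefore persists after conditioning on $M_{<i}$.

If $i\le j$ has the same parity as $j$, then $M_i$ is a function of $(D_j,M_{<i})$. Otherwise $M_i$ is independent of $(\sigma,D_j)$ given $(z,T_{<j},M_{<i})$, and so
$$
I(\sigma;M_i\mid D_j,T_{<j},M_{<i})\le I(z;M_i\mid T_{<j},M_{<i}).
$$
Summing over $i$ gives
$$I(\sigma;M_{\le j}\mid D_j,T_{<j})\le I(z;M_{<j}\mid T_{<j})=o(n).$$
By Lemma 3(d), the variable $W=(M_{\le j},T_{\le j})$ thus satisfies
$$
I(\sigma;W\mid D_j)=o(n),\qquad H(W)\le K(B_n+n\log n)=o(n\ell_n).\tag{A12}
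$$

By Lemma 3(a), summing the Gaussian observations of $z$ reduces $D_j$ to a sufficient statistic $D=D(\gamma,b)$ with positive strengths. For this statistic, $\gamma+\Phi_{X_j}(\gamma,b)=\gamma_{j-1}^\delta+\gamma_j^\delta$. Sufficiency gives $I(\sigma;W\mid D)\le I(\sigma;W\mid D_j)$, so Theorem 2 yields
$$H(z\mid M_{\le j},T_{\le j})\ge nh(\gamma_{j-1}^\delta+\gamma_j^\delta)-o(n).$$
Since $\sum_{i\le j}\Delta_i=\gamma_{j-1}^\delta+\gamma_j^\delta$ and $L_n\to\infty$, Lemma 3(c) shows that the right side is $H(z\mid T_{\le j})-o(n)$. This proves (A11).

The derivation of (A12) also applies at $j=t$, with $M_t$ empty. By Lemma 2, the risk is at least $1-F(\gamma_{t-1}^\delta+\gamma_t^\delta)-o(1)$. Let $\delta\downarrow0$. ∎

### A.6. Proof of Theorem 1(2)

We imitate the reference exchange without access to $z$. One lemma starts the imitation and another continues it.

**Lemma 4.** *Let $X\in\{A,Y,(A,Y)\}$, and suppose that the largest solution $(q,\nu)$ of (2) at $\gamma=b=0$ has $q>0$. There is a function $\hat x(X)\in[-1,1]^n$ such that, with $m_z=E\{z\mid D(\gamma,b)\}$,*
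$$\lim_{\gamma,b\downarrow0}\limsup_n\,n^{-1}E\min_\pm\|\hat x\pm m_z\|^2=0.$$

*Proof.* We first find a matrix $\hat P(X)$ such that $n^{-2}E\|\hat P-m_zm_z^T\|^2\to0$ in the same iterated limit. For $X=A$, take $\hat P=E(zz^T\mid A)$. The claim follows from (A3), Lemma 1 and the orthogonality of conditional expectations.

If $X$ contains $Y$, apply (A1) in $\beta$. By Lemma 1, the information between $\sigma$ and $Y$, given the rest of $D(\gamma,b)$ and divided by $n$, tends to $\frac12\int_0^\beta(1-q\nu)\,d\beta'$. Here the integrand is evaluated at $(\gamma,b,\beta')$. By (A2), deleting the Gaussian observations changes the information by at most $(n\gamma+pb)/2$. The same limit therefore holds at $\gamma=b=0$.

Differentiating, which concavity permits, gives $(np)^{-1}E\|J\|^2\to q\nu$ for $J=E(zw^T\mid X)$. Orthogonality again shows that $(np)^{-1}E\|J-m_zm_w^T\|^2\to0$ in the iterated limit. We can then take $\hat P=JJ^T/(p\nu)$.

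Let $\hat x$ minimize $\|\hat P-xx^T\|$ over $[-1,1]^n$. Then $\|\hat x\hat x^T-m_zm_z^T\|\le2\|\hat P-m_zm_z^T\|$. The result follows from
$$\min_\pm\|x\pm y\|^4\le\|x-y\|^2\|x+y\|^2\le2\|xx^T-yy^T\|^2.\qquad∎$$

**Lemma 5.** *Let $X$ be $A$ or $Y$. Let $G$ be a Gaussian observation of $z$ with strength $g_n\to g>0$, and let $S$ be a Gaussian observation of $z$ or $w$ with strength $o(1)$. If $\hat G$ is any random vector with $\hat G\approx G$, there is a randomized function $\hat m(X,\hat G)\in[-1,1]^n$ such that $\hat m\approx E(z\mid X,S,G)$.*

*Proof.* Fix $\eta\in(0,g)$. With fresh noise $\zeta\sim\mathcal N(0,I_n)$, put
$$G^-=(1-\eta/g_n)G+\{\eta(1-\eta/g_n)\}^{1/2}\zeta.$$
Given $z$, the vectors $G^-$ and $G-G^-$ are independent Gaussian observations with strengths $g_n-\eta$ and $\eta$. For fixed $L$, let $T=[G^-]_L$ and $\psi=\operatorname{sign}(G-G^-)$. Define $\hat T,\hat\psi$ from $\hat G$ in the same way, with the same $\zeta$. Put
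$$
\mathcal F_i^+=(X,S,G^-,\psi_{<i}),\qquad\mathcal F_i=(X,T,\psi_{<i}),\qquad\hat{\mathcal F}_i=(X,\hat T,\hat\psi_{<i}).
$$

Let $R$ record the positions where $(T,\psi)$ and $(\hat T,\hat\psi)$ differ, together with both values. There are $o(n)$ such positions in expectation, so $H(R)=o(n)$. By the chain rule, both $\sum_iI(\psi_i;R\mid\mathcal F_i)$ and $\sum_iI(\hat\psi_i;R\mid\hat{\mathcal F}_i)$ are at most $H(R)$. Also, $(\mathcal F_i,R)$ and $(\hat{\mathcal F}_i,R)$ determine each other. Pinsker's inequality therefore gives
$$\{E(\hat\psi_i\mid\hat{\mathcal F}_i)\}_i\approx\{E(\psi_i\mid\mathcal F_i)\}_i.$$

In the same way,
$$
\sum_iE\{E(\psi_i\mid\mathcal F_i^+)-E(\psi_i\mid\mathcal F_i)\}^2\le2I(\psi;G^-,S\mid X,T)\le2nI(z_1;G_1^-\mid T_1)+o(n),
$$
and $I(z_1;G_1^-\mid T_1)\to0$ as $L\to\infty$. Furthermore, $E(\psi_i\mid\mathcal F_i^+)=\pi_\eta E(z_i\mid\mathcal F_i^+)$, where $\pi_\eta=P(|\zeta_1|\le\eta^{1/2})>0$.

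Since $\mathcal F_i^+$ lies between $(X,S,G^-)$ and $(X,S,G,G^-)$,
$$
\sum_iE\{E(z_i\mid X,S,G)-E(z_i\mid\mathcal F_i^+)\}^2\le\mathrm{mmse}(z\mid X,S,G^-)-\mathrm{mmse}(z\mid X,S,G).
$$
To evaluate the right side, let $q(x)$ solve (2) at $(\gamma,b)=(x,0)$. Lemma 1, (A1) and (A2), with $b\downarrow0$, give
$$n^{-1}I\{z;G(x)\mid X,S\}\to\tfrac12\int_0^x\{1-q(y)\}\,dy.$$
By differentiation, the difference of the two mmse terms is $n\{q(g)-q(g-\eta)\}+o(n)$.

Take $\hat m_i$ to be $E(\hat\psi_i\mid\hat{\mathcal F}_i)/\pi_\eta$, truncated to $[-1,1]$. Let $n\to\infty$, $L\to\infty$ and $\eta\downarrow0$ in that order, and choose a diagonal sequence. ∎

We now prove part (2). If $q_t=0$, use $\hat z=0$. Otherwise let $j_0\le t$ be the first index with $\gamma_{j_0}>0$.

Take the reference exchange with $\delta=\delta_n\downarrow0$ so slowly that the conclusions of Lemmas 1, 3 and 4 hold along the sequence. In particular,
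$$G^{(j_0)}\approx0,\qquad n^{-1}\|m^{(t)}-z\|^2\to1-q_t\quad\text{in probability}.$$
Let $\hat x=\hat x(X_{j_0})$ and $\varsigma=\operatorname{sign}(\hat x^Tz)$. Since $z^Tm^{(j_0)}/n\to q_{j_0}>0$ in probability, we have $\varsigma\hat x\approx m^{(j_0)}$ and $P(\varsigma=0)\to0$.

Suppose first that $\varsigma$ is available. Start with $\hat m^{(j_0)}=\varsigma\hat x$ and $\hat G^{(j_0)}=0$. At step $j$, pass on
$$\hat G^{(j+1)}=[\operatorname{artanh}\hat m^{(j)}-\hat G^{(j)}]_{L_n'},$$
where $L_n'\to\infty$ slowly enough to respect the budget. The coordinates of $G^{(j)}$ and $G^{(j+1)}$ are tight, so Lemma 3(d) gives $\hat G^{(j+1)}\approx G^{(j+1)}$. Lemma 5 then supplies $\hat m^{(j+1)}\approx m^{(j+1)}$. By induction, the loss of $\hat z=\hat m^{(t)}$ is at most $1-q_t+o_p(1)$.

The actual procedure applies the same maps, starting from $\hat x$. It agrees with the preceding one on $\{\varsigma=1\}$. The transformation $(z,w)\mapsto(-z,-w)$ preserves the joint law and the loss of the actual procedure, and it reverses $\varsigma$. The same bound on the loss therefore holds on $\{\varsigma=-1\}$. Since the loss is bounded, the proof is complete. ∎

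### A.7. Proofs of Proposition 1 and Corollary 1

For Proposition 1, take $X=(A,Y)$. Lemma 2 with constant $W$ and $\gamma,b\downarrow0$ gives the lower bound. The estimator of Lemma 4 attains it if $q_*>0$, and $\hat z=0$ does otherwise. The map defining $q_*$ is strictly concave, vanishes at zero, and has slope $s+\beta^2/c$ there. This gives the threshold.

For Corollary 1, suppose that $q_*>0$, and put $g_A=sq_*$ and $g_Y=\beta F(\beta q_*/c)$. Uniqueness in (2) gives $\Phi_A(g_Y,0)=g_A$ and $\Phi_Y(g_A,0)=g_Y$. Since $\gamma_0<g_Y$, strict monotonicity gives $\gamma_j<g_A$ for odd $j$ and $\gamma_j<g_Y$ for even $j$. Hence $q_t<F(g_A+g_Y)=q_*$, which is part (1).

The odd and even subsequences of $\gamma_j$ are nondecreasing and bounded. By continuity, $\lim q_t$ solves the equation defining $q_*$. If $\max(s,\beta^2/c)>1$, then $q_2>0$, so the limit is the unique positive solution. This is part (2).

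If $\max(s,\beta^2/c)\le1$, then $\Phi_A(0,0)=\Phi_Y(0,0)=0$, which gives part (3). ∎
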